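\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{A Memory Bound for Continual Learning via Occam's Razor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continual learner sees its tasks one at a time and must end with a single classifier that is accurate on all of them. Chen, Papadimitriou and Peng proved that this can require $\Omega(kdb/\eps)$ bits of memory, even of an improper learner, for $k+1$ tasks, VC dimension $2d$, $b$-bit data points and error $\eps$. Their proof combines a three-party communication lower bound, a direct sum argument and message compression. We give a short, elementary proof of the full theorem, with explicit constants. Positive and negative examples are placed on independent random lines in a three-dimensional space, and the bound follows by applying one Occam-type inequality to each of the learner's last two memory states.
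\end{abstract}

\section{Introduction}
\label{sec:intro}

A learning system that stays in use will meet new tasks, and it is expected to remain good at the old ones. Neural networks often fail at this: training on new data erases what they knew. The obvious remedy is to store data from every task, at a cost in memory that grows with the number of tasks. Chen, Papadimitriou and Peng \cite{CPP22} showed that in the PAC framework this growth is unavoidable. It occurs even when one hypothesis from a class of small VC dimension fits all the tasks, and even when the learner may output any function it likes.

This last freedom is what makes the theorem difficult. An improper learner need not identify the target hypothesis, so one cannot simply read the past off its output. The proof in \cite{CPP22}, the only one we know of, handles this with tools from information complexity. {\em We show that Occam's razor is enough:} a function with a short description has about the same average on a random sample as on the population.

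\subsection{Our results}

We give a new proof of the main theorem of \cite{CPP22}, in the following explicit form. The model is defined in Section~\ref{sec:pre}.

\begin{theorem}
\label{thm:main}
Let $\eps\in(0,0.01]$, and let $k,d,b$ be positive integers with $b\ge 8\log_2(kd/\eps)$. Some hypothesis class $\mH$ of VC dimension exactly $2d$, on a universe of $2^b$ points, has the following property. Every $(\eps,0.01)$-continual learner for $\mH$ over $k+1$ tasks, proper or improper, uses at least $kdb/(75\eps)$ bits of memory.
\end{theorem}

This gives \cite[Theorem 1.1]{CPP22}, which is stated with natural logarithms, with $C_0=12$. The learner may use unlimited samples, time and randomness. Beyond elementary algebra and probability, the proof uses only Parseval's identity, Jensen's inequality and Bertrand's postulate.

\subsection{Technique overview}

\paragraph{The original proof.} In \cite{CPP22} the universe has $n=\Theta(k/\eps)$ blocks, each block has $d$ cells, and each cell is a plane over $\F_p$ with $\log p=\Theta(b)$. The first $k$ tasks present a random line of positive examples in every cell. The last task presents negative examples in a single block. We keep this layout. We also keep the insight, expressed there through a third player, that two memory states are bottlenecks: the one before the last task and the one after it.

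The negative examples of \cite{CPP22} are the points that avoid the true line and $\Theta(p)$ decoy lines. The last task therefore carries information about the earlier ones, and one must show that little of it reaches the output. This is done for one cell by mutual information estimates. It is then extended to all cells by a direct sum argument and the compression lemma of \cite{JPY12}.

\paragraph{An independent last task.} We make the cells three-dimensional. Two random lines in $\F_p^3$ rarely meet, so the negative examples can also lie on random lines, drawn \emph{independently} of the positive ones. The tasks are still realizable with high probability, and the last task now reveals nothing about the others. We use $nd$ lines of each sign, so one lemma serves for both.

\paragraph{Occam's razor, twice.} The lemma says that a function described by $o(nd\log p)$ bits has, in expectation, nearly the same density of ones on $nd$ random lines as on the cells containing them. Suppose that the memory is this small, and let $h_i$ be the output when the last task lies in block $i$. The final state describes $h_i$, so $h_i$ is about as dense on block $i$ as on the negative examples. For fixed negative examples, the previous state describes all of $h_1,\dots,h_n$ at once. Hence, on average over $i$, the function $h_i$ is also about as dense on block $i$ as on the positive examples there. It follows that $h_i$ does not separate the positive examples from the negative ones.

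\subsection{Additional related work}

\paragraph{Memory in continual learning.} Knoblauch and Diethe \cite{KD26} give counting lower bounds for learners that must output a parameter satisfying every past constraint exactly. Xu \cite{Xu26} studies the memory needed for low-rank updates that protect old regression tasks, by bounding the mass of histories that one response can serve. These results concern models different from the one considered here.

\paragraph{Sources of the tools.} Occam's razor as a learning principle is due to Blumer et al.\ \cite{BEHW87}. We prove our version by the standard exponential moment bound on a maximum, with a Bennett-type estimate; see \cite[Chapter 2]{BLM13}. The use of lines in \cite{CPP22} builds on one-way communication bounds of Aaronson \cite{Aar05} and of Feldman and Xiao \cite{FX15}. Our triangle-free family of lines is Wenger's \cite{Wen91}, in the geometric form given by Conlon \cite{Con21}. Our variance bound for it reflects the known spectrum of Wenger graphs \cite{CLL14}, and a similar Fourier calculation for lines with restricted directions appears in \cite{BSVW03}. Continuing one memory state in several ways is a common device in streaming lower bounds. Our contribution is the instance with independent positive and negative lines, and the resulting two-step argument.

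\section{Preliminaries}
\label{sec:pre}

\paragraph{PAC learning.} A hypothesis class $\mH$ is a set of Boolean functions on a finite universe $\X$, whose description size is $\lceil\log_2|\X|\rceil$. A subset of $\X$ is \emph{shattered} if each of its labelings agrees with some member of $\mH$. The \emph{VC dimension} is the largest size of such a subset. A \emph{task} is a distribution $\D$ on $\X\times\{0,1\}$, and the \emph{loss} of a function $h$ on it is $\Pr_{(x,y)\sim\D}[h(x)\ne y]$. A sequence of tasks is \emph{realizable} if a single $h\in\mH$ has loss zero on all of them.

\begin{definition}[Continual learning]
\label{def:learner}
A learner with $m$ bits of memory has a fixed initial state $M_0$ and a random seed $R$ independent of its input. On tasks $\D_1,\dots,\D_{k+1}$ it computes states
\[
M_\tau=\A_\tau(M_{\tau-1},\D_\tau,R)\in\{0,1\}^m,\qquad \tau=1,\dots,k+1,
\]
and outputs a function $h=\A_{\mathrm{out}}(M_{k+1},R)$ from $\X$ to $\{0,1\}$. It is an \emph{$(\eps,\delta)$-continual learner} for $\mH$ if, on every realizable sequence, with probability at least $1-\delta$ the function $h$ has loss at most $\eps$ on every task.
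\end{definition}

This covers the learners of \cite{CPP22}, which see only samples of $\D_\tau$, because $R$ can supply the randomness for drawing the samples. We take the maps to be defined on all inputs. If an algorithm is undefined or fails to halt on some input, we assign a default value, which preserves its guarantee.

\paragraph{Notation.} Let $[n]=\{1,\dots,n\}$. For a Boolean function $h$ and a nonempty finite set or multiset $S$ of points, $h(S)$ denotes the \emph{average} of $h$ over $S$.

\section{The lower bound for continual learning}
\label{sec:lower}

Section~\ref{sec:lines} states the Occam lemma and Section~\ref{sec:class} defines the hypothesis class. We derive Theorem~\ref{thm:main} in Section~\ref{sec:proof}, and prove the lemma in Section~\ref{sec:occam}.

\subsection{Random lines}
\label{sec:lines}

Let $p$ be a prime, and let $v_t=(1,t,t^2)$ for $t\in\F_p$. In what follows, a \emph{line} is a set of the form
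\[
u+\F_p v_t=\{u+\lambda v_t:\lambda\in\F_p\},\qquad u\in\F_p^3,\ t\in\F_p.
\]
A \emph{random line} has $u$ and $t$ uniform and independent. It contains a given point with probability $1/p^2$, so it meets a given line with probability at most $1/p$.

Our universe $\X$ will contain disjoint copies of $\F_p^3$, called \emph{cells}.

\begin{lemma}[Occam's razor for lines]
\label{lem:occam}
Let $C_1,\dots,C_N$ be cells, not necessarily distinct, and let $L_s\subset C_s$, $s\in[N]$, be independent random lines. Let $\mG$ be a fixed family of at most $2^m$ Boolean functions on $\X$. For any random $f\in\mG$, which may depend on the lines,
\[
\left|\,\E\left[\frac1N\sum_{s\in[N]}\big(f(L_s)-f(C_s)\big)\right]\right|\ \le\ \eta:=\frac{m+N}{N\log_2p}.
\]
\end{lemma}

\subsection{Hypothesis class}
\label{sec:class}

Let $K=kd/\eps\ge100$, so that $b\ge8\log_2K>48$. Set
\[
\alpha=\lfloor 1/(4\eps)\rfloor,\qquad n=k\alpha,\qquad N=nd.
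\]
Since $\eps\le0.01$, we have $0.24K\le N\le K/4$. By Bertrand's postulate there is a prime $p$ with $2^{b/4-1}\le p\le2^{b/4}$. Then
\[
p\ge K^2/2\ge100N\qquad\text{and}\qquad Np^3\le p^4\le 2^b.
\]

\paragraph{Data universe.} Let $\X$ be a set of $2^b$ points. Choose $N$ disjoint cells in it, and group them into $n$ \emph{blocks} $\X_1,\dots,\X_n$, each the union of $d$ cells.

\paragraph{Hypothesis class.} A member of $\mH$ is given by an index $i\in[n]$ and one line in each cell of $\X_i$. It equals $0$ on the points of $\X_i$ that lie on none of these $d$ lines, and equals $1$ on the rest of $\X$.

\begin{lemma}
\label{lem:vc}
The class $\mH$ has VC dimension exactly $2d$.
\end{lemma}

\begin{proof}
A shattered set admits the all-zero labeling, so it lies in one block. Suppose it has three points $x,y,z$ in one cell. The labelings $110$, $011$ and $101$ show that any two of them lie on a line that misses the third. Thus $y-x$, $z-y$ and $x-z$ are nonzero multiples of three distinct vectors $v_t$. These vectors are linearly independent by the Vandermonde determinant, yet the three differences sum to zero. So a shattered set has at most two points in each of $d$ cells.

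Conversely, the lines $\F_pv_0$, $\F_pv_1$, $v_0+\F_pv_1$ and $v_1+\F_pv_0$ give the points $0,v_0$ the labels $11$, $10$, $01$ and $00$. Taking this pair in every cell of $\X_1$ gives a shattered set of size $2d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Consider an $(\eps,0.01)$-continual learner for $\mH$ over $k+1$ tasks, with $m$ bits of memory.

\paragraph{The tasks.} For each $i\in[n]$ draw the following, with all lines independent:
\begin{itemize}
\item $P_i$, the union of $d$ random lines, one in each cell of $\X_i$;
\item $Q_i$, the multiset union of $N$ random lines, $n$ in each cell of $\X_i$.
\end{itemize}
For $\tau\in[k]$, the task $\D_\tau$ is uniform on $P_{(\tau-1)\alpha+1}\cup\dots\cup P_{\tau\alpha}$ with label $1$. Run the learner on $\D_1,\dots,\D_k$ to obtain the state $M_k$. For each $i\in[n]$, let $h_i$ be its output when it continues from $M_k$, with the same seed $R$, on the last task that is uniform on $Q_i$ with label $0$.

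\paragraph{Correctness.} Fix $i$. Each of the $N$ lines of $Q_i$ shares its cell with just one line of $P_i$, so $Q_i$ meets $P_i$ with probability at most $N/p\le0.01$. If they do not meet, the hypothesis that vanishes exactly on $\X_i\setminus P_i$ fits all $k+1$ tasks. Hence, with probability at least $0.98$, the function $h_i$ has loss at most $\eps$ on each of them. In that event $h_i(Q_i)\le\eps\le0.01$. Also $h_i(P_i)\ge1-\alpha\eps\ge0.75$, because $P_i$ has mass $1/\alpha$ in its task. Therefore
\begin{equation}
\label{eq:gap}
\E\big[h_i(P_i)-h_i(Q_i)\big]\ \ge\ 0.98\cdot0.74-0.02\ >\ \frac23 .
\end{equation}

\paragraph{The state after the last task.} Condition on $R$. The function $h_i$ is determined by the final state, so it belongs to a fixed family of at most $2^m$ functions. Apply Lemma~\ref{lem:occam} to the $N$ lines of $Q_i$, which are spread equally over the cells of $\X_i$. Averaging over $R$ gives
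\begin{equation}
\label{eq:after}
\E\big[h_i(\X_i)-h_i(Q_i)\big]\le\eta .
\end{equation}

\paragraph{The state before the last task.} Condition on $R$ and $Q_1,\dots,Q_n$. Let $f$ be the function that equals $h_i$ on $\X_i$ for every $i$, and equals $1$ outside the blocks. All of $h_1,\dots,h_n$ are now determined by $M_k$, so $f$ belongs to a fixed family of at most $2^m$ functions. The $N$ lines of $P_1,\dots,P_n$, one in each cell, are still independent random lines. Applying Lemma~\ref{lem:occam} to them and removing the conditioning gives
\begin{equation}
\label{eq:before}
\frac1n\sum_{i\in[n]}\E\big[h_i(P_i)-h_i(\X_i)\big]\le\eta .
\end{equation}

Average \eqref{eq:after} over $i$, add \eqref{eq:before}, and compare with \eqref{eq:gap}. We get $\eta\ge1/3$, and so
\[
m\ \ge\ N\left(\frac{\log_2p}{3}-1\right)\ \ge\ N\left(\frac b{12}-\frac43\right)\ \ge\ \frac{Nb}{18}\ \ge\ \frac{kdb}{75\eps},
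\]
using $\log_2p\ge b/4-1$, $b\ge48$ and $N\ge0.24K$ in turn. Together with Lemma~\ref{lem:vc}, this proves the theorem. \qed

\subsection{Proof of Lemma \ref{lem:occam}}
\label{sec:occam}

First fix a Boolean function $g$ and a cell $C=\F_p^3$. Let $L=u+\F_pv_t$ be a random line in $C$, and let $Z=g(L)-g(C)\in[-1,1]$. On $C$, expand $g(x)=\sum_{\xi\in\F_p^3}\widehat g(\xi)\,\omega^{\xi\cdot x}$, where $\omega$ is a primitive complex $p$-th root of unity. The term $\xi=0$ equals $g(C)$, and averaging along $L$ removes the terms with $\xi\cdot v_t\ne0$. Hence
\[
Z=\sum_{\xi\ne0:\ \xi\cdot v_t=0}\widehat g(\xi)\,\omega^{\xi\cdot u}.
\]
Averaging over $u$ gives $\E[Z]=0$. For $\xi\neq0$, the polynomial $\xi\cdot v_t=\xi_1+\xi_2t+\xi_3t^2$ has at most two roots $t$. By Parseval's identity,
\[
\E[Z^2]=\sum_{\xi\ne0}|\widehat g(\xi)|^2\,\Pr_t[\xi\cdot v_t=0]\ \le\ \frac2p\,\big(g(C)-g(C)^2\big)\ \le\ \frac1p .
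\]
For $|z|\le1$ the exponential series gives
\[
p^z\ \le\ 1+z\ln p+z^2\sum_{r\ge2}\frac{(\ln p)^r}{r!}\ \le\ 1+z\ln p+pz^2 .
\]
It follows that $\E[p^{Z}]\le2$ and $\E[p^{-Z}]\le2$.

Now let $S(g)=\sum_{s\in[N]}\big(g(L_s)-g(C_s)\big)$. The lines are independent, so $\E[p^{\pm S(g)}]\le2^N$ for each fixed $g$ and either sign. By Jensen's inequality, and because $f\in\mG$,
\[
p^{\pm\E[S(f)]}\ \le\ \E\big[p^{\pm S(f)}\big]\ \le\ \sum_{g\in\mG}\E\big[p^{\pm S(g)}\big]\ \le\ 2^{m+N}.
\]
Take logarithms and divide by $N\log_2p$. \qed

\section{Discussion}
\label{sec:dis}

The proof shows where each factor in the bound comes from. The learner does not know which block the last task will visit, so one state must serve all $N=\Theta(kd/\eps)$ positive lines. A random line estimates a density with variance at most $1/p$, so favoring these lines over their surroundings costs $\Omega(\log p)=\Omega(b)$ bits each. The costs add because exponential moments of independent variables multiply, and this takes the place of the direct sum argument and the compression step.

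The directions $v_t$ are there to keep the VC dimension at exactly $2d$, and they also repair a small boundary case. For $d=1$ and at least two blocks, the planar class of \cite{CPP22} shatters three points. Lines give seven labelings of a triangle with no vertical side, and a hypothesis attached to another block gives the labeling $111$. Our lines form no triangles, so Theorem~\ref{thm:main} holds as stated for VC dimension two.

The argument is specific to one pass. With a second pass, the learner revisits the positive examples knowing $i$, and $M_k$ no longer determines $h_1,\dots,h_n$ given the seed and the negative examples. The multi-pass algorithm of \cite{CPP22} shows that enough passes do save memory. It would be interesting to know whether random lines also yield a tight tradeoff between passes and memory for improper learners.

\end{document}
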